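# Incremental Learning of Gradient Descent in Matrix Sensing: A Short Proof via an Invariant Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Li, Lyu, Du and Lee (2023) showed that gradient descent with small initialization, applied to matrix sensing with near-isometric measurements, visits the best rank-1, rank-2, … solutions in turn. Their proof combines a three-phase trajectory analysis, a landscape analysis and a coupling with a second trajectory. We give a short, elementary proof. After recentering the problem at the best rank-$s$ solution, we need only three one-step inequalities, all obtained from one invariant cone. The proof covers the over- and under-parameterized regimes and gives the same rate, at explicit times, under weaker conditions on the isometry constant and the step size. We also show by example that the initialization condition in the original statement needs a small correction.

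## 1 Introduction

A model with many parameters can usually fit its data in many ways, and the optimizer decides which fit is found. For Gradient Descent (GD) started near the origin, one description of this implicit bias is *incremental learning*: the iterates settle on a simple model before moving to a more complex one (Gissin et al., 2020; Li et al., 2021). Matrix sensing is a natural place to prove such a statement, since complexity there is measured by rank.

Let $Z^*\in\mathbb R^{d\times d}$ be positive semi-definite (PSD) of rank $r_*$. We observe $y_i=\langle A_i,Z^*\rangle$ for symmetric matrices $A_1,\dots,A_m$, and run GD on

$$f(U)=\frac1{4m}\sum_{i=1}^m\big(y_i-\langle A_i,UU^\top\rangle\big)^2,\qquad U\in\mathbb R^{d\times\hat r}.$$

The width $\hat r$ is arbitrary. Under the Restricted Isometry Property (RIP), Li et al. (2018) and Stöger and Soltanolkotabi (2021) showed that over-parameterized GD with small initialization approximately recovers $Z^*$. Jin et al. (2023) identified the points that it visits along the way. The purpose of this paper is to give a simple proof of their theorem.

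### 1.1 Our Contributions

**Definition 1.1** (Best rank-$s$ solution). A *best rank-$s$ solution* $Z_s^*$ is a minimizer of $\sum_i(y_i-\langle A_i,Z\rangle)^2$ over PSD matrices $Z$ of rank at most $s$.

**Theorem 1.1** (Informal version of Theorems 4.1 and 4.2). *Assume RIP, a small step size, and a nondegenerate initialization of size $\alpha\to0$. Then $U_tU_t^\top$ comes polynomially close in $\alpha$ to $Z_1^*,Z_2^*,\dots,Z^*_{\min(\hat r,r_*)}$, in this order. Until it visits $Z_s^*$, it stays within $o(1)$ of the matrices of rank at most $s$. If $\hat r\le r_*$, it converges to $Z_{\hat r}^*$.*

Jin et al. split $U_t$ into two components along a moving singular basis and follow them through three phases. This brings GD near the rank-$s$ truncation of $Z^*$, with an error that does not vanish with $\alpha$. To reach $Z_s^*$, they then establish a restricted secant inequality in Procrustes distance and couple GD with an auxiliary rank-$s$ trajectory. Two observations let us avoid these steps.

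**Recentering.** The sensing dynamics are the matrix factorization dynamics for a modified target $B$, whose rank-$s$ truncation is exactly $Z_s^*$, plus a perturbation that *vanishes at $Z_s^*$*. Estimates made relative to $B$ therefore have no error floor from the measurements. No landscape analysis or coupling is needed, and uniqueness of $Z_s^*$ follows from the dynamics.

**An invariant cone.** We show that each vector $U_tx$ either lies in a fixed narrow cone around the range of $Z_s^*$ or is tiny relative to $x$. This property survives multiplication of $U_t$ on the right by any contraction, and the cubic term of GD is such a multiplication. We therefore never have to track how singular vectors rotate.

One hypothesis must be corrected. Jin et al. state their nondegeneracy condition in terms of the eigenvectors of $Z^*$, with an arbitrary margin $\rho>0$. Their proof uses it for the eigenvectors of $\frac1m\sum_iy_iA_i$, and for very small $\rho$ the statement is false. We assume the condition that their proof uses. It holds for almost every initialization, and it follows from their stated hypotheses whenever $\rho>2\cdot10^{-12}$ (Proposition 3.2).

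**Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the theorems and deduces them from four lemmas, which are proved in Section 5. Appendix A proves the two propositions of Section 3.

## 2 Related work

**Incremental learning.** The closest work is Jin et al. (2023), which contains the only earlier proof of Theorem 1.1 that we know. Li et al. (2021) relate gradient flow to greedy low-rank learning, under additional assumptions beyond rank one. For fully observed matrices, see Gissin et al. (2020), Jiang et al. (2022) and Chen et al. (2023). Min and Vidal (2025) give a short proof for gradient flow in the fully observed case. It relies on the closed-form solution of a Riccati equation, and does not cover general measurements or discrete steps.

**Trajectory analysis under RIP.** We borrow several devices from this literature. Viewing the cubic term as a contraction goes back at least to Li et al. (2018). The comparison with power iteration, Proposition 3.1, and the idea of controlling the error through one block of columns appear in Stöger and Soltanolkotabi (2021) and are also used by Jin et al. Wind (2023) merges measurement and discretization errors into a single perturbation, as we do in (7), and uses a bound like (6). Passing to an inverse to linearize logistic growth is classical; Ye and Du (2021) give a matrix version.

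**Cones and rank-constrained minimizers.** Invariant cones are a standard tool of hyperbolic dynamics (Katok and Hasselblatt, 1995, Chapter 6). Lemma 4.1 says that $Z_s^*$ is a fixed point of projected GD with unit step. Ha et al. (2020) prove such a property for general losses and steps up to the inverse smoothness constant. Our proof of it starts from the same comparison of losses as Lemma E.3 of Jin et al.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\hat r\wedge r_*=\min(\hat r,r_*)$. Singular values $\sigma_i(\cdot)$ are in decreasing order and padded with zeros. As in Jin et al., the nonzero eigenvalues $\lambda_1>\dots>\lambda_{r_*}$ of $Z^*$ are distinct. Put $\lambda_i=0$ for $i>r_*$, and

$$\tau=\min_{s\le r_*}(\lambda_s-\lambda_{s+1}),\qquad \kappa=\lambda_1/\tau.$$

On symmetric matrices define $\mathcal A(Y)=m^{-1/2}(\langle A_i,Y\rangle)_{i\le m}$, $\mathcal H=\mathcal A^*\mathcal A$ and $\mathcal E=\mathcal H-\mathrm{Id}$. One step of GD with step size $\mu>0$ is

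$$U^+=\big(I+\mu\,\mathcal H(Z^*-UU^\top)\big)U.\tag{1}$$

The trajectory is $U_{t+1}=U_t^+$ with $U_0=\alpha\bar U$, where $\|\bar U\|=1$. In asymptotic statements, $\alpha\to0$ and all other data are fixed.

Besides the min–max principle, we use two classical inequalities (Horn and Johnson, 2013). If symmetric matrices $Y,Y'$ have decreasingly ordered eigenvalues $\nu_i,\nu_i'$, then $|\nu_i-\nu_i'|\le\|Y-Y'\|$ (Weyl) and $\sum_i(\nu_i-\nu_i')^2\le\|Y-Y'\|_F^2$ (Hoffman–Wielandt).

### 3.2 Assumptions

**Assumption 3.1** (RIP and step size). Every symmetric $Y$ of rank at most $2r_*$ satisfies $(1-\delta)\|Y\|_F^2\le\|\mathcal A(Y)\|^2\le(1+\delta)\|Y\|_F^2$. Moreover,

$$\delta\le10^{-4}\kappa^{-2}r_*^{-1},\qquad\mu\le10^{-4}\kappa^{-2}\lambda_1^{-1}.$$

Jin et al. assume RIP of rank $2r_*+1$ with $\delta\le10^{-12}\kappa^{-4.5}r_*^{-1}$ and $\mu\le10^{-4}\delta\lambda_1^{-1}$, which is stronger. (In both papers RIP has to be read on symmetric matrices, since the measurements vanish on antisymmetric ones.)

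**Proposition 3.1.** *Under Assumption 3.1, $\|\mathcal E(Y)\|\le\delta\|Y\|_*$ for every symmetric $Y$.*

In particular, $M=\mathcal H(Z^*)$ satisfies $\|M-Z^*\|\le r_*\delta\lambda_1\le10^{-4}\tau$, so its top $r_*$ eigenvalues are simple. Let the columns of $V_s$ and $\hat V_s$ be the top $s$ unit eigenvectors of $Z^*$ and $M$, respectively.

**Assumption 3.2** (Initialization). The matrix $\hat V_s^\top\bar U$ has rank $s$ for every $s\le\hat r\wedge r_*$.

The condition stated by Jin et al. is instead

$$\sigma_s(V_s^\top\bar U)\ge\rho>0\qquad\text{for every }s\le\hat r\wedge r_*.\tag{2}$$

The next proposition compares the two. It is not used in the proof of the theorems.

**Proposition 3.2.**

*(a) Under Assumption 3.1, Assumption 3.2 holds almost surely for a normalized Gaussian $\bar U$. It also holds whenever (2) holds with $\rho>2\kappa r_*\delta$.*

*(b) For every $d\ge2$, $\hat r\ge1$ and $0<\delta\le10^{-4}$, there is an instance with $r_*=\kappa=\lambda_1=1$ that satisfies RIP of every rank with constant $\delta$, satisfies (2) with $\rho=\delta/4$, and has $\|U_tU_t^\top-Z_1^*\|_F\ge1/2$ for all $t$, $\alpha$ and $\mu$.*

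## 4 Main results

The following are Theorems 4.1 and 4.2 of Jin et al. (2023), with explicit times and exponents.

**Theorem 4.1.** *Suppose that Assumptions 3.1 and 3.2 hold. For $1\le s\le\hat r\wedge r_*$, the best rank-$s$ solution is unique. Set*

$$T_\alpha^s=\left\lfloor\frac{\log(\sqrt{\lambda_1}/\alpha)}{\mu(\lambda_s-\tau/2)}\right\rfloor .$$

*For all sufficiently small $\alpha$, these times are strictly increasing in $s$, and*

$$\big\|U_{T_\alpha^s}U_{T_\alpha^s}^\top-Z_s^*\big\|_F\le\alpha^{1/(4\kappa^2)},\qquad\max_{t\le T_\alpha^s}\sigma_{s+1}(U_t)\le\alpha^{1/(3\kappa)}.$$

**Theorem 4.2** (Under-parameterized regime). *If in addition $\hat r\le r_*$, then $\lim_{t\to\infty}U_tU_t^\top=Z_{\hat r}^*$ for all sufficiently small $\alpha$.*

### 4.1 Key lemmas

Replacing $(Z^*,U,\mu)$ by $(Z^*/\lambda_1,\,U/\sqrt{\lambda_1},\,\mu\lambda_1)$, we may assume $\lambda_1=1$. Fix $s\le\hat r\wedge r_*$ and write $\lambda=\lambda_s$ and $\theta=1/(100\kappa)$. Then

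$$r_*\delta\le\theta^2,\qquad\mu\le\theta^2,\qquad 0\le\lambda_{s+1}\le\lambda-100\theta,\qquad\lambda\le1.$$

Let $Z_s^*$ be *any* best rank-$s$ solution. One exists because the feasible set is closed and RIP makes the loss coercive on it. Let $P$ be the orthogonal projector onto its range, and put

$$Q=I-P,\qquad G=\mathcal H(Z^*-Z_s^*),\qquad B=Z_s^*+G.$$

The first lemma shows that $Z_s^*$ is the leading part of $B$, separated from the rest by a gap.

**Lemma 4.1** (Recentering). *The matrix $Z_s^*$ has rank $s$, and its nonzero eigenvalues lie in $[\lambda-2\theta,2]$. Moreover, $GP=0$, $\|G\|\le\lambda-99\theta$ and $\|B\|\le1+3\theta^2$.*

Our cone is $\mathcal C=\{y\in\mathbb R^d:\|Qy\|\le\theta\|y\|\}$.

**Definition 4.1.** For $\eta\ge0$, a matrix $U$ is *$\eta$-aligned* if $\|U\|^2\le2$ and

$$\|QUx\|\le\max\{\theta\|Ux\|,\ \eta\|x\|\}\qquad\text{for all }x\in\mathbb R^{\hat r}.$$

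Let $S$ be the span of the top $s$ right singular vectors of an $\eta$-aligned $U$. Then

$$\sigma_{s+1}(U)\le\eta,\qquad\text{and}\qquad US\subset\mathcal C\ \text{ if }\ \eta\le\theta\sigma_s(U).\tag{3}$$

For the first claim, $\ker(PU)$ has codimension at most $s$, and on it $QUx=Ux$, which forces $\|Ux\|\le\eta\|x\|$. For the second, $\eta\|x\|\le\theta\|Ux\|$ on $S$.

The other three lemmas describe one step of GD. They involve a slow rate $a$ and a fast rate $b$:

$$0<a=\lambda-90\theta<b=\lambda-3\theta.$$

In all three, $U$ is $\eta$-aligned with $\eta\le1/d$.

**Lemma 4.2** (Alignment). *The matrix $U^+$ is $e^{\mu a}\eta$-aligned.*

**Lemma 4.3** (Growth). *Let $w(U)=\sigma_s(U)^{-2}-(\lambda-4\theta)^{-1}$. If $\sigma_s(U)>0$ and $\eta\le\theta\sigma_s(U)$, then $\sigma_s(U^+)>0$ and*

$$w(U^+)\le e^{-2\mu b}\,w(U).$$

**Lemma 4.4** (Contraction). *Let $E=UU^\top-Z_s^*$ and $E^+=U^+(U^+)^\top-Z_s^*$. If $\eta\le\theta\sigma_s(U)$ and $\sigma_s(U)^2\ge\lambda-5\theta$, then*

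$$\|E\|\le3\|EP\|+2\eta,\qquad\|E^+P\|\le(1-80\mu\theta)\|EP\|+80\mu\theta\,\eta.$$

### 4.2 Proofs of the theorems

**Proof of Theorem 4.1.** Throughout, $\alpha$ is sufficiently small. Put

$$L=\log\frac1\alpha,\qquad t_1=\left\lceil\frac L{\mu(\lambda-10\theta)}\right\rceil,\qquad T=T_\alpha^s=\left\lfloor\frac L{\mu(\lambda-50\theta)}\right\rfloor,\qquad\eta_t=\alpha e^{\mu at}.$$

*Alignment.* We have $\eta_T\le\alpha^{40\theta/(\lambda-50\theta)}\le\alpha^{40\theta}\le1/d$. Since $\|U_0\|=\alpha$, the matrix $U_0$ is $\eta_0$-aligned. By Lemma 4.2, $U_t$ is $\eta_t$-aligned for every $t\le T$. Hence (3) gives

$$\max_{t\le T}\sigma_{s+1}(U_t)\le\alpha^{40\theta}=\alpha^{0.4/\kappa}.$$

*Growth.* For fixed $t$, (1) gives $U_t/\alpha\to(I+\mu M)^t\bar U$ as $\alpha\to0$. The top $s$ eigenvalues of $I+\mu M$ are at least $1+\mu(\lambda-\theta^2)\ge e^{\mu b}$. Multiplying on the left by $\hat V_s^\top$ therefore shows that

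$$\sigma_s\big((I+\mu M)^t\bar U\big)\ge e^{\mu bt}\,\sigma_s(\hat V_s^\top\bar U).$$

By Assumption 3.2 and $b>a$, we can thus fix $t_0$, independent of $\alpha$, such that $\eta_{t_0}\le\frac\theta2\sigma_s(U_{t_0})$ for all small $\alpha$. We may assume $t_0\le t_1\le T$. We claim that

$$w(U_t)\le\frac{\theta^2}{4\eta_{t_0}^2}\,e^{-2\mu b(t-t_0)}\qquad(t_0\le t\le T).\tag{4}$$

This holds at $t_0$. If it holds at some $t\le T$, then $a<b$ gives

$$\frac{\eta_t^2}{\sigma_s(U_t)^2}\le\frac{\theta^2}4+\frac{\eta_T^2}{\lambda-4\theta}\le\theta^2.$$

So Lemma 4.3 applies and gives the bound at $t+1$. This proves (4), together with $\eta_t\le\theta\sigma_s(U_t)$ on $[t_0,T]$. For $t\ge t_1$, the right side of (4) is $O(\alpha^{2b/(\lambda-10\theta)-2})=o(1)$. Hence $\sigma_s(U_t)^2\ge\lambda-5\theta$ on $[t_1,T]$.

*Contraction.* Lemma 4.4 now applies throughout $[t_1,T]$. Write $E_t=U_tU_t^\top-Z_s^*$. This is a difference of PSD matrices of norm at most 2, so $\|E_{t_1}\|\le2$. Since $\eta_t\le\eta_T$ and $\mu(T-t_1)\ge40\theta L-2\mu$, iterating the lemma gives

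$$\|E_TP\|\le\eta_T+2e^{-80\mu\theta(T-t_1)}=O\big(\alpha^{40\theta}+\alpha^{3200\theta^2}\big).$$

Therefore $\|E_T\|_F\le\sqrt d\,(3\|E_TP\|+2\eta_T)=O(\alpha^{0.32/\kappa^2})$.

As $0.32>1/4$ and $0.4>1/3$, all constant factors, including those from undoing the normalization, are absorbed for small $\alpha$. Neither $T$ nor $U_T$ depends on the choice of minimizer $Z_s^*$. Every minimizer thus equals $\lim_{\alpha\to0}U_TU_T^\top$, which proves uniqueness. Finally, the times increase strictly for small $\alpha$ because the $\lambda_s$ decrease strictly. $\square$

**Proof of Theorem 4.2.** Take $s=\hat r$ in the preceding proof. Then $S=\mathbb R^{\hat r}$ in (3), so $U_T$ is $0$-aligned. By Lemma 4.2, so are all later iterates. Lemma 4.3 gives $w(U_{t+1})\le\max\{w(U_t),0\}$, so the bound $\sigma_s(U_t)^2\ge\lambda-5\theta$ persists. Lemma 4.4 with $\eta=0$ then shows that $E_t\to0$ geometrically. $\square$

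## 5 Proofs of the key lemmas

### 5.1 Recentering

**Proof of Lemma 4.1.** Write $Z_s^*=WW^\top$ with $W\in\mathbb R^{d\times s}$. The gradient of the factored loss at the minimizer $W$ is $-GW$. Hence $GW=0$, that is, $GP=0$.

Let $z_1\ge\dots\ge z_s$ be the top eigenvalues of $Z_s^*$. The loss of $Z_s^*$ is at most that of the rank-$s$ truncation of $Z^*$. By Hoffman–Wielandt and RIP,

$$\sum_{i\le s}(\lambda_i-z_i)^2+\sum_{i>s}\lambda_i^2\le\|Z^*-Z_s^*\|_F^2\le\frac{1+\delta}{1-\delta}\sum_{i>s}\lambda_i^2.$$

Thus $(\lambda_i-z_i)^2\le4\delta r_*\le4\theta^2$, and $z_i\in[\lambda-2\theta,2]$ for $i\le s$.

By Proposition 3.1, $B-Z^*=\mathcal E(Z^*-Z_s^*)$ has norm at most $3r_*\delta\le3\theta^2$. This bounds $\|B\|$. By Weyl's inequality, all but the top $s$ eigenvalues of $B$ have absolute value at most $\lambda_{s+1}+3\theta^2\le\lambda-99\theta<z_s$. Since $GP=0$, the spectrum of $B$ consists of $z_1,\dots,z_s$ and the eigenvalues of $G$ on the range of $Q$. The $z_i$ must therefore be the top $s$ eigenvalues, and $\|G\|\le\lambda-99\theta$. $\square$

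### 5.2 The invariant cone

We first factor the GD step. Let $U$ be $\eta$-aligned with $\eta\le1/d$, and put $Z=UU^\top$, $E=Z-Z_s^*$ and $\Delta=\mathcal E(E)$. Then $\|Z\|\le2$, $\|E\|\le2$, and

$$N:=\mathcal H(Z^*-Z)=G-E-\Delta=B-Z-\Delta.\tag{5}$$

By (3), $E$ is within $\eta^2$ in spectral norm of a matrix of rank at most $2s$, so $\sigma_{2s+1}(E)\le\eta^2$. Proposition 3.1 gives

$$\|\Delta\|\le\delta\,(2s\|E\|+d\eta^2)\le\theta^2(2\|E\|+\eta)\le5\theta^2.\tag{6}$$

By (5), the step $U^+=(I+\mu N)U$ factors exactly as

$$U^+=F\tilde U,\qquad\tilde U=(I-\mu Z)U=U(I-\mu U^\top U),\qquad F=I+\mu(B+R),\tag{7}$$

where $R=(B-\Delta)(I-\mu Z)^{-1}-B$ satisfies

$$\|R\|\le\|\Delta\|+\|B-\Delta\|\,\frac{2\mu}{1-2\mu}\le8\theta^2.$$

The matrix $\tilde U$ has the same singular vectors as $U$. Its singular values are $\phi(\sigma_i(U))$, where $\phi(\sigma)=\sigma(1-\mu\sigma^2)$ is increasing on $[0,\sqrt2]$.

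The matrix $F$ satisfies two estimates:

$$\|Fy\|\ge e^{\mu b}\|y\|\qquad(y\in\mathcal C),\tag{8}$$

$$\|QFy\|\le e^{\mu a}\max\{\|Qy\|,\ \theta\|y\|\}\qquad(y\in\mathbb R^d).\tag{9}$$

For (8), take a unit vector $y\in\mathcal C$. Lemma 4.1 gives $y^\top By\ge(\lambda-2\theta)(1-\theta^2)-\theta^2$, so

$$\|Fy\|\ge y^\top Fy\ge1+\mu(\lambda-2\theta-10\theta^2)\ge1+\mu b+\mu^2\ge e^{\mu b}.$$

For (9), the identity $QB=GQ$ gives $\|QFy\|\le(1+\mu\|G\|)\|Qy\|+8\mu\theta^2\|y\|$, and $\|G\|+8\theta\le a$.

**Proof of Lemma 4.2.** First, $\|U^+\|\le(1+2\mu)\,\phi(\sqrt2)\le\sqrt2$. Given $x$, let $y=\tilde Ux$, so that $U^+x=Fy$. There are two cases.

If $y\in\mathcal C$, then (9) and (8) give $\|QFy\|\le e^{\mu a}\theta\|y\|\le\theta\|Fy\|$.

If $y\notin\mathcal C$, write $y=Ux'$ with $x'=(I-\mu U^\top U)x$, and note that $\|x'\|\le\|x\|$. Alignment of $U$ forces $\theta\|y\|<\|Qy\|\le\eta\|x\|$. Then (9) gives $\|QFy\|\le e^{\mu a}\eta\|x\|$. $\square$

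### 5.3 Growth

**Proof of Lemma 4.3.** Let $\sigma=\sigma_s(U)$. By (3), $\tilde US=US\subset\mathcal C$. So (8) gives $\|U^+x\|\ge e^{\mu b}\phi(\sigma)\|x\|$ on the $s$-dimensional space $S$. Hence $\sigma_s(U^+)>0$, and

$$\frac{e^{2\mu b}}{\sigma_s(U^+)^2}\le\frac1{\sigma^2(1-2\mu\sigma^2)}\le\frac1{\sigma^2}+\frac{2\mu}{1-4\mu}\le\frac1{\sigma^2}+\frac{e^{2\mu b}-1}{\lambda-4\theta}.$$

The last step uses $(1-4\mu)b\ge\lambda-4\theta$ and $e^{2\mu b}-1\ge2\mu b$. Rearranging gives the claim. $\square$

### 5.4 Contraction

**Proof of Lemma 4.4.** Taking $x=U^\top z$ in Definition 4.1 gives

$$\|QZz\|\le\max\{\theta\|Zz\|,\ \sqrt2\,\eta\|z\|\}\qquad(z\in\mathbb R^d).$$

Since $\eta\le\sqrt2\,\theta$, we get $\|QZ\|\le2\theta$. Since $ZQ=EQ$, we also get $\|QEQ\|\le\theta\|E\|+\sqrt2\,\eta$. The decomposition $E=EP+PEQ+QEQ$ now yields $(1-\theta)\|E\|\le2\|EP\|+\sqrt2\,\eta$, which proves the first claim.

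For the second, (3) gives $\sigma_s(PU)^2\ge(1-\theta^2)\sigma_s(U)^2$. Hence $PZP\succeq(\lambda-6\theta)P$. Because $GZ_s^*=0$, (5) gives

$$NZ=GE-EZ-\Delta Z,\qquad\|NZ\|\le3\|E\|+2\|\Delta\|,\qquad\|N\|\le4.$$

Substitute this into $E^+=E+\mu(NZ+ZN)+\mu^2NZN$ and use $GP=0$:

$$\begin{aligned}E^+P={}&\Big(\tfrac12I+\mu(G-Z)\Big)EP+EP\Big(\tfrac12P-\mu PZP\Big)\\&-\mu EQZP-\mu(\Delta Z+Z\Delta)P+\mu^2NZNP.\end{aligned}$$

The two matrices in large parentheses are PSD, with norms at most $\frac12+\mu(\lambda-99\theta)$ and $\frac12-\mu(\lambda-6\theta)$. So the first line has norm at most $(1-93\mu\theta)\|EP\|$. By (6) and the first claim, the second line has norm at most

$$\mu\Big(2\theta\|E\|+4\|\Delta\|+4\mu\big(3\|E\|+2\|\Delta\|\big)\Big)\le\mu\theta\,(3\|E\|+\eta)\le\mu\theta\,(9\|EP\|+7\eta).$$

Adding the two bounds gives $\|E^+P\|\le(1-84\mu\theta)\|EP\|+7\mu\theta\eta$. $\square$

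## 6 Conclusion

Incremental learning in matrix sensing comes down to a comparison of two rates. Outside a fixed cone the iterates grow at rate at most $a$, while the $s$-th singular value grows logistically at rate at least $b>a$. This leaves a window of order $\log(1/\alpha)$ steps in which the error contracts. Because the cone is centered at $Z_s^*$, the contraction leads to $Z_s^*$ itself. We have not optimized the constants or the dependence of $\delta$ on $r_*$. It would be interesting to find a similar invariant for asymmetric or deeper factorizations.

## Appendix A: Proofs for Section 3

### A.1 Proof of Proposition 3.1

For unit vectors $u,v$, let $Y_\pm=uu^\top\pm vv^\top$. These have rank at most 2, so polarization and RIP give

$$|v^\top\mathcal E(uu^\top)v|=\tfrac14\big|\langle\mathcal E(Y_+),Y_+\rangle-\langle\mathcal E(Y_-),Y_-\rangle\big|\le\tfrac\delta4\big(\|Y_+\|_F^2+\|Y_-\|_F^2\big)=\delta.$$

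Thus $\|\mathcal E(uu^\top)\|\le\delta$. Now sum over the spectral decomposition of $Y$. $\square$

### A.2 Proof of Proposition 3.2

(a) A Gaussian $s\times\hat r$ matrix with $s\le\hat r$ has rank $s$ almost surely, which gives the first claim.

For the second, the top $s$ eigenvalues of $M$ exceed $\lambda_{s+1}$ by at least $\tau/2$. The Davis–Kahan (1970) $\sin\Theta$ theorem bounds the distance between the two spectral projectors by the norm of the perturbation divided by this gap:

$$\|\hat V_s\hat V_s^\top-V_sV_s^\top\|\le\frac{\|M-Z^*\|}{\tau/2}\le2\kappa r_*\delta.$$

Since $\|\bar U\|=1$, it follows that $\sigma_s(\hat V_s^\top\bar U)\ge\rho-2\kappa r_*\delta>0$.

(b) Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and set

$$\xi=\frac\delta3,\qquad v=\frac{\mathbf e_1+\xi\mathbf e_2}{\sqrt{1+\xi^2}},\qquad Z^*=vv^\top,\qquad\bar U=[\mathbf e_2,0,\dots,0].$$

Then $\sigma_1(v^\top\bar U)\ge\delta/4$. Let $\mathcal A(Y)$ list the numbers $Y_{ii}$ and $\sqrt2\,Y_{ij}$ for $i<j$, except that $\sqrt2\,Y_{12}$ is replaced by $\sqrt2\,(Y_{12}-\xi Y_{11})$. This map differs from an isometry by an operator of norm $\sqrt2\,\xi$. It therefore satisfies RIP of every rank with constant $3\xi=\delta$, and $Z_1^*=Z^*$.

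For $Y=Z^*-c\,\mathbf e_2\mathbf e_2^\top$ with any $c\in\mathbb R$, we have $Y_{12}=\xi Y_{11}$. So only the diagonal measurements of $Y$ can be nonzero, and $\mathcal H(Y)$ is diagonal. By (1) and induction, every $U_t$ is a multiple of $\bar U$. Hence $(U_tU_t^\top)_{11}=0$ for all $t$, whereas $(Z_1^*)_{11}=1/(1+\xi^2)\ge1/2$. $\square$
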